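# On the range of validity of minimum contrast estimators for Gegenbauer random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article studies minimum contrast estimators of the memory parameters of a Gaussian Gegenbauer random field with known poles, observed on a square of side $T$. Espejo, Leonenko, Olenko and Ruiz-Medina (2015) stated asymptotic normality at rate $T$ for parameters in $(0,1/4)^2$ and suggested an extension to $(0,1/2)^2$. Their adjusted estimator uses sample covariances from one quadrant of lags. For this estimator and their basic power weights, we prove that the threshold $1/4$ is sharp. Slower Gaussian and non-Gaussian limits are derived beyond it, and the covariance formula is corrected below it. We construct weights that restore the rate $T$, and prove a lower bound showing that no weight in their class reaches the inverse Whittle information. With Guyon's periodogram, which uses all lags, the suggested extension is true. With the ordinary periodogram the limit is also normal but, for every weight in the class, its mean is non-zero for almost all parameters.

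## 1 Introduction

Cyclical long memory is described by spectral densities with poles away from the origin. For the Gegenbauer random fields of Espejo et al. (2014), the poles fill four lines in the frequency square. The spectral density is square integrable only if both memory parameters $d_1,d_2$ are below $1/4$. The minimum contrast estimators (MCEs) of Anh et al. (2004) deal with such singularities by integrating the periodogram against a weight that vanishes at the poles.

Espejo et al. (2015) applied this method to Gegenbauer fields. Their Theorem 2 states that an edge-corrected MCE is asymptotically normal at rate $T$ when $(d_1,d_2)\in(0,1/4)^2$. The restriction enters through their bias condition A9, and their simulations led them to suggest that it can be removed. They also left open whether the edge correction is needed.

Central limit theorems for quadratic forms with a pole-cancelling weight go back to Fox and Taqqu (1987) and Giraitis and Surgailis (1990). For fields, see Heyde and Gay (1993) and Boissy et al. (2005). The edge bias was identified by Guyon (1982); see also Dahlhaus and Künsch (1987). Non-Gaussian limits without such cancellation originate with Rosenblatt (1961). They were studied under seasonal long memory by Ould Haye and Viano (2003), and for quadratic forms of fields by Lavancier and Philippe (2008). Réveillac et al. (2012) and Leonenko et al. (2024) showed that a Hermite functional of a separable field is asymptotically normal as soon as it is so in one coordinate. We adapt their factorization argument in Lemma 3. Later work on cyclic long-memory estimation, such as Ayache et al. (2020), concerns filtered processes in one dimension. To our knowledge, the two questions above have not been settled in the literature.

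The answer to the first question depends on how the periodogram is defined. The Gegenbauer covariance is even in each coordinate, and Espejo et al. (2015) estimate it at lag $(t_1,t_2)$ from products at lag $(|t_1|,|t_2|)$. Guyon (1982) uses the signed lag. The two conventions give the same expectations, and they coincide for time series. In the plane, however, the first convention adds a double conjugate function to the weight, and this function need not vanish at the poles. The absolute values may have been intended as a notational convenience, so we treat both conventions.

The main results are as follows.

- For the estimator as defined by Espejo et al. (2015), with the smooth factor of the weight equal to one, the rate $T$ holds exactly on $(0,1/4)^2$. The obstruction is the variance, not the bias (Theorems 1 and 2).
- Other weights in their class restore the rate $T$ on $(0,1/2)^2$. Every weight that gives this rate loses efficiency, by a factor whose lower bound tends to two as $(d_1,d_2)\to(1/2,1/2)$ (Theorems 2 and 4).
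- With signed lags, the central limit theorem holds on all of $(0,1/2)^2$. The edge correction is not needed for normality, but no weight in the class can replace it as a way of centring the limit (Theorem 3).

Section 2 describes the model. Section 3 states the theorems and Section 4 proves them. Section 5 gives two examples and Section 6 lists open questions. The letter $C$ denotes constants that do not depend on $T$.

## 2 Gegenbauer random fields

Functions on $[-\pi,\pi]$ or $[-\pi,\pi]^2$ are extended periodically. We write $\langle g\rangle$ for the mean value of $g$, and set $\|g\|_2^2=\langle|g|^2\rangle$ and $\hat g(t)=\langle ge^{-\mathrm it\cdot\lambda}\rangle$.

Fix known values $u_i=\cos\nu_i$ with $0<\nu_i<\pi$, $i=1,2$. For $\theta=(d_1,d_2)\in\Theta=(0,1/2)^2$ put
$$p_i=2\cos\lambda_i-2u_i,\qquad L_i=-2\log|p_i|,\qquad f_i=e^{d_iL_i},\qquad f=f_\theta=f_1f_2 .$$
The Gegenbauer random field $Y_t$, $t\in\mathbb Z^2$, is the centred stationary Gaussian field with spectral density $(2\pi)^{-2}f$. We take the innovation variance to be one, since all the estimators below are scale invariant.

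The covariance function is $\gamma(t)=\gamma_1(t_1)\gamma_2(t_2)$, where $\gamma_i=\hat f_i$. As $|t|\to\infty$ (Chung 1996; Espejo et al. 2015, Section 2),
$$\gamma_i(t)=c_i|t|^{2d_i-1}\big(\cos\nu_it+o(1)\big),\qquad c_i=\frac{2\,\Gamma(1-2d_i)\sin\pi d_i}{\pi(2\sin\nu_i)^{2d_i}} .\tag{1}$$

We use the following normalizations $v_i>0$ and measures $\mu_i$, where $\delta_\nu$ is the unit mass at $\nu$.

| Range | $v_i^2$ | $\mu_i$ |
|---|---|---|
| $d_i<1/4$ | $T$ | $f_i^2\,d\lambda_i/2\pi$ |
| $d_i=1/4$ | $T\log T$ | $c_i^2\,\delta_{\nu_i}$ |
| $d_i>1/4$ | $T^{4d_i}$ | $c_i^2\,\delta_{\nu_i}/(4d_i(4d_i-1))$ |

For $d_i>1/4$, let $K_i$ be the Hilbert–Schmidt operator on $L^2(0,1)$ with kernel $|x-y|^{2d_i-1}$, and let $\eta_{ij}$, $j\ge1$, be its eigenvalues. When both parameters exceed $1/4$, define
$$Z=\frac{c_1c_2}{2}\sum_{j,k\ge1}\eta_{1j}\eta_{2k}\Lambda_{jk},$$
where the $\Lambda_{jk}$ are independent with density $e^{-|x|}/2$. The series converges in mean square. The variable $Z$ has a density and a positive fourth cumulant, so it is not Gaussian.

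## 3 Asymptotic properties of MCEs

The field is observed on $\{0,\dots,T\}^2$. Put $n=T+1$ and $R(t)=\sum_sY_sY_{s+t}$, where the sum is over all pairs of observed sites. We compare three covariance estimators:
$$\hat\gamma^*(t)=\frac{R(|t_1|,|t_2|)}{(T-|t_1|)(T-|t_2|)},\qquad \hat\gamma^G(t)=\frac{R(t)}{(n-|t_1|)(n-|t_2|)},\qquad \hat\gamma^\circ(t)=\frac{R(t)}{T^2}.$$
The first is used for $|t_1|,|t_2|<T$ and the others for $|t_1|,|t_2|\le T$. All three are zero elsewhere.

Each gives a periodogram $I(\lambda)=(2\pi)^{-2}\sum_t\hat\gamma(t)e^{-\mathrm it\cdot\lambda}$ and a functional
$$J(g)=\int I(\lambda)g(\lambda)\,d\lambda=\sum_t\hat g(t)\hat\gamma(t).$$
Thus $I^*$ is the adjusted periodogram of Espejo et al. (2015), $I^G$ is Guyon's periodogram, and $I^\circ$ is the ordinary one.

A weight is called *admissible* if
$$w(\lambda)=|\lambda_1^2-\nu_1^2|^{a_1}|\lambda_2^2-\nu_2^2|^{a_2}w_0(\lambda),\qquad a_1,a_2>1,$$
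where $w_0\in C^2([-\pi,\pi]^2)$ is positive and even in each variable. This is the class of Espejo et al. (2015). Evenness is no restriction for their adjusted estimator, because $I^*$ and $f$ are even in each variable.

The MCE minimizes the contrast
$$\hat U(\vartheta)=-J\Big(w\log\frac{f_\vartheta}{\int wf_\vartheta\,d\lambda}\Big),\qquad\vartheta\in\Theta .$$
The three MCEs are denoted by $\hat\theta^*,\hat\theta^G,\hat\theta^\circ$. By Lemma 4, each exists and is unique with probability tending to one.

At the true value $\theta$, put $L=(L_1,L_2)^\top$ and
$$m=\frac{\langle wfL\rangle}{\langle wf\rangle},\qquad \phi=w(L-m),\qquad S=\langle f\phi L^\top\rangle,\qquad V=2S^{-1}\langle f^2\phi\phi^\top\rangle S^{-1}.$$
Then $\langle f\phi\rangle=0$. The matrix $S=\langle wf(L-m)(L-m)^\top\rangle$ is positive definite, since $1,L_1,L_2$ are linearly independent. The matrix $V$ is the covariance given in Theorem 2 of Espejo et al. (2015).

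For $g$ even in each variable, define its double conjugate function
$$\tilde g(\lambda)=\sum_t\operatorname{sgn}(t_1t_2)\,\hat g(t)e^{\mathrm it\cdot\lambda}=-4\sum_{t_1,t_2>0}\hat g(t)\sin t_1\lambda_1\sin t_2\lambda_2 .$$
By Lemma 1, $\tilde\phi$ is continuous. The behaviour of $\hat\theta^*$ is governed by the following condition.

**B.** For each $i$ with $d_i\ge1/4$, the vector function $\tilde\phi$ vanishes on the whole line $\lambda_i=\nu_i$.

The condition is empty on $(0,1/4)^2$. Since $\tilde\phi$ always vanishes on the lines $\lambda_i=0$ and $\lambda_i=\pi$, it is a restriction only because the poles lie strictly between these frequencies.

**Theorem 1.** *Let $w$ be admissible, $\theta\in\Theta$, and $T\to\infty$.*

*(i) If **B** holds, then $T(\hat\theta^*-\theta)\xrightarrow{D}\mathcal N_2(0,V^*)$, where*
$$V^*=V+2S^{-1}\langle f^2\tilde\phi\tilde\phi^\top\rangle S^{-1}.$$
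*The difference $V^*-V$ is positive definite.*

*(ii) If **B** fails, then $T|\hat\theta^*-\theta|\to\infty$ in probability.*

*(iii) If $\min_id_i\le1/4\le\max_id_i$, then*
$$\frac{T^2}{v_1v_2}(\hat\theta^*-\theta)\xrightarrow{D}\mathcal N_2\Big(0,\;2S^{-1}\int\tilde\phi\tilde\phi^\top d\mu_1d\mu_2\;S^{-1}\Big).$$

*(iv) If $\min_id_i>1/4$, then*
$$T^{2-2d_1-2d_2}(\hat\theta^*-\theta)\xrightarrow{D}S^{-1}\tilde\phi(\nu_1,\nu_2)\,Z .$$

Part (i) shows that $V$ understates the asymptotic covariance of $\hat\theta^*$ even on $(0,1/4)^2$. The limits in (iii) and (iv) are zero for some weights. The next theorem decides what happens for the basic ones.

**Theorem 2.** *Let $u_1,u_2\in(-1,1)$ and $a_1,a_2>1$ be arbitrary.*

*(i) If $w_0\equiv1$, then **B** fails at every $\theta\in\Theta\setminus(0,1/4)^2$. Hence $T(\hat\theta^*-\theta)$ is tight if and only if $\theta\in(0,1/4)^2$. The limit in Theorem 1(iii) is not identically zero when exactly one $d_i$ is at least $1/4$. If $u_1,u_2\ge0$, the limits in Theorem 1(iii)–(iv) are identically zero for at most one $\theta$.*

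*(ii) There is an admissible weight, not depending on $\theta$, for which **B** holds on all of $\Theta$.*

For the other two periodograms there is no threshold. Put
$$\beta(\theta)=\sum_{t\in\mathbb Z^2}(|t_1|+|t_2|)\hat\phi(t)\gamma(t).$$

**Theorem 3.** *For every admissible $w$ and every $\theta\in\Theta$,*
$$T(\hat\theta^G-\theta)\xrightarrow{D}\mathcal N_2(0,V),\qquad T(\hat\theta^\circ-\theta)\xrightarrow{D}\mathcal N_2(-S^{-1}\beta(\theta),V).$$
*For every admissible $w$, the set $\{\theta\in\Theta:\beta(\theta)=0\}$ has Lebesgue measure zero.*

The last theorem limits what any choice of weight can do for $\hat\theta^*$. The benchmark is the inverse Whittle information for $d_k$,
$$\tau_k^2=\frac{2}{\langle L_k^2\rangle}=\frac1{2(\pi^2/3-\pi\nu_k+\nu_k^2)} .$$
The second equality follows from $L_k=4\sum_{j\ge1}j^{-1}\cos j\nu_k\cos j\lambda_k$.

Let $\alpha_i(\lambda)=\lambda$ for $|\lambda|<\nu_i$, and $\alpha_i(\lambda)=\lambda-\pi\operatorname{sgn}\lambda$ for $\nu_i<|\lambda|\le\pi$. Put $\zeta_i=e^{2\mathrm id_i\alpha_i}$ and
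$$\Delta_k=\frac1{\langle L_k^2\rangle}\sum_{t>0}\big|\widehat{L_k\zeta_k}(t)\big|^2\;\sum_{t>0}\big|\hat\zeta_{3-k}(t)\big|^2 .$$
This number does not depend on the weight.

**Theorem 4.** *Let $\theta\in\Theta$ and $k\in\{1,2\}$. The infimum of $V_{kk}$ over admissible weights equals $\tau_k^2$. In contrast, $0<\Delta_k<1$, and every admissible weight that satisfies **B** at $\theta$ has*
$$V^*_{kk}\ \ge\ \tau_k^2\,\max\Big\{\frac1{1-\Delta_k},\ \frac2{\big(1+4\pi(1-d_1-d_2)\big)^2}\Big\}.$$

## 4 Proofs

Let $H^s$ be the Sobolev space of real periodic functions of one variable, with $\|g\|_{H^s}^2=\sum_t(1+t^2)^s|\hat g(t)|^2$. Tensor products of spaces are Hilbert tensor products. Functions in $H^1\otimes H^1$ have absolutely convergent Fourier series, and the map $g\mapsto\tilde g$ does not increase their norm.

**Lemma 1.** *Let $g\in\{w,wL_1,wL_2\}$. Then $g\in H^1\otimes H^1$, and $g$ vanishes on the lines $\lambda_i=\pm\nu_i$. The series*
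$$\sum_t\hat g(t)\hat f_\theta(t)=\langle gf_\theta\rangle\qquad\text{and}\qquad\sum_t(|t_1|+|t_2|)\hat g(t)\hat f_\theta(t)$$
*converge absolutely, and their sums are real analytic in $\theta\in(-\infty,1/2)^2$.*

*Proof.* The vanishing is clear. Fix $0<\sigma<1/2$. We show that $g$ belongs to each of
$$H^1\otimes H^1,\qquad H^{1+\sigma}\otimes H^\sigma,\qquad H^\sigma\otimes H^{1+\sigma}.\tag{2}$$

By evenness, $w_0$ is continuous on the torus and $\partial_1w_0$ is continuous across $\lambda_2=\pm\pi$. Hence the weak derivatives $\partial_1w_0$, $\partial_2w_0$, $\partial_2\partial_1w_0$ are bounded, and $w_0\in H^1\otimes H^1$. On the square write
$$\partial_1w_0=\frac{\lambda_1}{\pi}\,\partial_1w_0(\pi,\lambda_2)+b(\lambda).$$
The first term lies in $H^\sigma\otimes H^1$. The function $b$ is Lipschitz on the torus, so it lies in $H^{1/2}\otimes H^{1/2}$. Thus $w_0\in H^{1+\sigma}\otimes H^\sigma$, and by symmetry $w_0$ lies in all three spaces.

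Now $g=\rho_1(\lambda_1)\rho_2(\lambda_2)w_0$, where $\rho_i$ is $|\lambda_i^2-\nu_i^2|^{a_i}$, possibly multiplied by $L_i$. Since $a_i>1$, the derivative $\rho_i'$ has bounded variation. So $\hat\rho_i(t)=O(t^{-2})$ and $\rho_i\in H^{1+\sigma}$. Multiplication by such a function is bounded on $H^s$ for $0\le s\le1+\sigma$, which proves (2).

Let $d_i$ range over a bounded complex set with $\operatorname{Re}d_i\le\sigma$. Then $|f_i|\le C|p_i|^{-2\sigma}$ and $|f_i'|\le C|p_i|^{-2\sigma-1}$. Therefore, for $t\neq0$,
$$|\hat f_i(t)|\le\tfrac12\big\langle|f_i(\cdot+\pi/t)-f_i|\big\rangle\le C|t|^{2\sigma-1}.$$
By (2), the Cauchy–Schwarz inequality and $\sum_t(1+|t|)^{2\sigma-2}<\infty$, both series have a summable majorant that is uniform on this set. Their terms are holomorphic in $\theta$, and $\sigma<1/2$ is arbitrary. ∎

We next write the functionals as quadratic forms. For $|t|\le T$ define
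$$\kappa^*(t)=\frac{T}{T-|t|}\ \ (\text{with }\kappa^*(\pm T)=0),\qquad \kappa^G(t)=\frac T{n-|t|},\qquad \kappa^\circ(t)=1 .$$
All three satisfy
$$|\kappa(t)-1|\le\frac{2(1+|t|)}{n-|t|}.\tag{3}$$
Put $Q(g)=\sum_t\hat g(t)\kappa(t_1)\kappa(t_2)R(t)$ and $\bar Q=Q-\mathsf EQ$. Since $R(-t)=R(t)$, every $g$ that is even in each variable satisfies
$$T^2J^*(g)=Q^*(g+\tilde g),\qquad T^2J^G(g)=Q^G(g),\qquad T^2J^\circ(g)=Q^\circ(g).\tag{4}$$
Indeed, replacing $R(t)$ by $R(|t_1|,|t_2|)$ doubles the terms with $t_1t_2>0$, deletes those with $t_1t_2<0$, and keeps those on the axes.

The next lemma concerns one coordinate, and the index $i$ is omitted. Let $\mathcal T(g)=(\hat g(j-k))_{j,k=0}^T$ and $\Sigma=\mathcal T(f)$. For real $g$ define the Hermitian matrix
$$M(g)=\Sigma^{1/2}\big(\hat g(j-k)\kappa(j-k)\big)_{j,k}\,\Sigma^{1/2}.$$
Let $X=H^1$ if $d<1/4$, and $X=\{g\in H^1:g(\pm\nu)=0\}$ if $d\ge1/4$. Put $e(\lambda)=\sin\lambda/\sin\nu$. The Frobenius and operator norms are denoted by $\|\cdot\|_F$ and $\|\cdot\|_{op}$.

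**Lemma 2.** *The following statements hold for each of the three choices of $\kappa$.*

*(a) For $g,g_0\in X$,*
$$\|M(g)\|_F\le C\sqrt T\|g\|_{H^1},\qquad T^{-1}\operatorname{tr}M(g)M(g_0)\to\langle f^2gg_0\rangle,\qquad \|M(g)\|_{op}=o(\sqrt T).$$

*(b) For odd $g,g_0\in H^1$,*
$$\|M(g)\|_F\le Cv\|g\|_{H^1},\qquad v^{-2}\operatorname{tr}M(g)M(g_0)\to\int gg_0\,d\mu .$$
*If $d\le1/4$, then also $\|M(g)\|_{op}=o(v)$.*

*(c) If $d\ge1/4$ and $g\in X$, then $\operatorname{tr}M(e)M(g)=o(v\sqrt T)$.*

*(d) If $d>1/4$ and $r\ge2$, then $v^{-r}\operatorname{tr}M(e)^r\to(1+(-1)^r)(c/2)^r\operatorname{tr}K^r$.*

*Proof.* By (1),
$$\sum_{|t|\le l}\gamma(t)^2\le C\sum_{|t|\le l}|\gamma(t)|\le Cl^{2d},\qquad l\ge1.\tag{5}$$
Let $N_t$ have ones on the diagonal $j-k=t$ and zeros elsewhere. Then
$$\|\Sigma^{1/2}N_t\Sigma^{1/2}\|_F^2=\sum_{0\le j,k<n-|t|}\gamma(j-k)^2\le C(n-|t|)^{1+2d}.$$
By (3), replacing $\kappa$ by $1$ changes $M(g)$ in Frobenius norm by at most
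$$C\sum_{|t|\le T}|\hat g(t)|(1+|t|)(n-|t|)^{d-1/2}\le Cn^d\|g\|_{H^1}.$$
Since $n^d=o(\sqrt T)$, we may assume that $\kappa=1$.

Put $P(g)=\Sigma\mathcal T(g)=\Sigma^{1/2}M(g)\Sigma^{-1/2}$. Traces of products of the matrices $M$ equal those of the matrices $P$. As $M(g)$ is Hermitian, both of its norms are at most the corresponding norms of $P(g)$.

We use standard facts on Toeplitz matrices; compare Avram (1988). If $a$ is continuous and $b,b_0\in L^2$, then $\|\mathcal T(a)\|_{op}\le\|a\|_\infty$ and $\|\mathcal T(b)\|_F\le\sqrt n\|b\|_2$. Approximation by trigonometric polynomials then gives
$$\|\mathcal T(a)\mathcal T(b)-\mathcal T(ab)\|_F=o(\sqrt n),\quad \|\mathcal T(b)\|_{op}=o(\sqrt n),\quad n^{-1}\operatorname{tr}\mathcal T(b)\mathcal T(b_0)\to\langle bb_0\rangle .\tag{6}$$
The first relation also holds with the factors reversed.

We claim that for $g\in X$ one has $fg\in L^2$ and
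$$\|P(g)\|_F\le C\sqrt T\|g\|_{H^1},\qquad \|P(g)-\mathcal T(fg)\|_F=o(\sqrt T).\tag{7}$$
For $d<1/4$ this follows from the facts above, because $f\in L^2$ and $g$ is continuous.

For $d\ge1/4$, Hardy's inequality gives $g=pb$ with $\|b\|_2\le C\|g\|_{H^1}$. Write
$$P(g)=\mathcal T(fp)\mathcal T(b)+\big[\Sigma\mathcal T(p)-\mathcal T(fp)\big]\mathcal T(b)+\Sigma\big[\mathcal T(pb)-\mathcal T(p)\mathcal T(b)\big].$$
The trigonometric polynomial $p$ has degree one. Hence the first bracket has only two non-zero columns, of length at most $Cn^d$ by (5). The second bracket has only two non-zero rows, of length at most $\|b\|_2$. The rows of $\mathcal T(b)$ have length at most $\|b\|_2$, and the columns of $\Sigma$ have length at most $Cn^d$. So the last two terms have Frobenius norm at most $Cn^d\|b\|_2$. Since $fp$ is continuous, (7) follows. Relations (6) and (7) prove (a), and also (b) for $d<1/4$.

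From now on let $d\ge1/4$. The same two-column argument gives $\|P(e)-\mathcal T(fe)\|_F\le Cn^d$. By (1),
$$\widehat{fe}(t)=\frac{\gamma(t-1)-\gamma(t+1)}{2\mathrm i\sin\nu}=-\mathrm ic|t|^{2d-1}\big(\sin\nu t+o(1)\big).\tag{8}$$
Since $\sin^2\nu t$ has mean value $1/2$,
$$\|\mathcal T(fe)\|_F^2\sim c^2\sum_{t=1}^T(n-t)t^{4d-2}\sim v^2\mu(\{\nu\}).$$
If $d=1/4$, then $\|P(e)\|_{op}\le C\|\Sigma\|_{op}\le C\sqrt n=o(v)$ by (5). An odd $g\in H^1$ is the sum of $g(\nu)e$ and an element of $X$ of norm at most $C\|g\|_{H^1}$. As $\sqrt T=o(v)$, part (b) follows from (a).

For any trigonometric polynomial $q$ we have $\operatorname{tr}\mathcal T(fe)\mathcal T(q)=O(n)=o(v\sqrt T)$, while
$$|\operatorname{tr}\mathcal T(fe)\mathcal T(fg-q)|\le Cv\sqrt T\,\|fg-q\|_2 .$$
Together with (7), this proves (c).

For (d), the case $r=2$ follows from (b) and $\operatorname{tr}K^2=2/(4d(4d-1))$. Let $D=\operatorname{diag}(e^{\mathrm i\nu j})$. Let $K^{(n)}$ have entries $n^{-2d}|j-k|^{2d-1}$ off the diagonal and zeros on it. By (8),
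$$\Big\|v^{-1}P(e)-\frac c2\big(D^{-1}K^{(n)}D-DK^{(n)}D^{-1}\big)\Big\|_F\to0 .$$
Identify $\mathbb C^n$ with the step functions on $n$ equal subintervals of $(0,1)$. By dominated convergence, $K^{(n)}\to K$ in Hilbert–Schmidt norm. Also $D^{\pm2}\to0$ weakly, because $e^{2\mathrm i\nu}\ne1$. Approximating $K$ by finite-rank operators gives $\|K^{(n)}D^{\pm2}K^{(n)}\|_F\to0$. For $r\ge3$, every mixed product in the expansion of the $r$th power therefore has trace tending to zero. The two pure products give (d). ∎

The space $X_1\otimes X_2$ consists of the functions in $H^1\otimes H^1$ that vanish on the lines $\lambda_i=\pm\nu_i$ for each $i$ with $d_i\ge1/4$. It contains the components of $\phi$. It contains both components of $\tilde\phi$ exactly when **B** holds.

**Lemma 3.** *Let $G\in H^1\otimes H^1$ satisfy $G(-\lambda)=G(\lambda)$.*

*(a) If $G\in X_1\otimes X_2$, then $\bar Q(G)/T\xrightarrow{D}\mathcal N(0,2\langle f^2G^2\rangle)$.*

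*In the remaining parts, let $G$ be odd in each variable.*

*(b) The variance of $\bar Q(G)/(v_1v_2)$ tends to $2\int G^2d\mu_1d\mu_2$. If $\min_id_i\le1/4$, this variable is asymptotically normal with that variance.*

*(c) If $\min_id_i>1/4$, then $\bar Q(G)/(v_1v_2)\xrightarrow{D}G(\nu_1,\nu_2)Z$.*

*(d) If $G\notin X_1\otimes X_2$, then $|\bar Q(G)|/T\to\infty$ in probability.*

*Proof.* The observations have covariance $\Sigma_1\otimes\Sigma_2$. Thus $Q(G)=\xi^\top\mathbf M(G)\xi$, where $\xi$ is standard normal and $\mathbf M=M_1\otimes M_2$ is the tensor product of the two linear maps. The matrix $\mathbf M(G)$ is real and symmetric. For $r\ge2$, the $r$th cumulant of $Q(G)$ is
$$2^{r-1}(r-1)!\operatorname{tr}\mathbf M(G)^r,\qquad\text{and}\qquad |\operatorname{tr}\mathbf M(G)^r|\le\|\mathbf M(G)\|_{op}^{r-2}\|\mathbf M(G)\|_F^2 .\tag{9}$$

Norms of operators multiply under Hilbert tensor products. So Lemma 2(a) gives $\|\mathbf M(G)\|_F\le CT\|G\|_{H^1\otimes H^1}$ on $X_1\otimes X_2$. If $G$ is a finite sum of products, the same lemma gives
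$$T^{-2}\|\mathbf M(G)\|_F^2\to\langle f^2G^2\rangle,\qquad\|\mathbf M(G)\|_{op}=o(T).$$
By the uniform bound and density, these relations hold on all of $X_1\otimes X_2$. Then (9) proves (a).

Part (b) follows in the same way from Lemma 2(b). Only one factor needs to have negligible operator norm.

In (c), the function $G-G(\nu_1,\nu_2)\,e_1\otimes e_2$ is negligible by (b). By Lemma 2(d), the odd cumulants of $\bar Q(e_1\otimes e_2)/(v_1v_2)$ tend to zero, and the even ones tend to
$$2(r-1)!\,(c_1c_2/2)^r\operatorname{tr}K_1^r\operatorname{tr}K_2^r .$$
These are the cumulants of $Z$, whose moment generating function is finite near zero. This proves (c).

In (d) we may assume that $d_1\ge1/4$ and $g_2=G(\nu_1,\cdot)\not\equiv0$. If $d_2<1/4$ or $G(\nu_1,\nu_2)\ne0$, then (b) or (c) gives a limit without atoms at the scale $v_1v_2$, and $v_1v_2/T\to\infty$.

Otherwise put $g_1=G(\cdot,\nu_2)$. Then $g_i\in X_i$ and
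$$G=e_1\otimes g_2+g_1\otimes e_2+G_0,\qquad G_0\in X_1\otimes X_2 .$$
The last term contributes $O_P(T)$. The matrix of the first term has Frobenius norm of exact order $v_1\sqrt T$. The matrix of the second is either zero or of exact order $v_2\sqrt T$. Their inner product is $o(Tv_1v_2)$ by Lemma 2(c). By Lemma 2(a), the operator norm of each non-zero matrix is negligible compared with its Frobenius norm. So (9) shows that $\bar Q(G-G_0)$ is asymptotically normal, with a standard deviation of order at least $v_1\sqrt T$. Since $v_1\sqrt T/T\to\infty$, (d) follows. ∎

**Lemma 4.** *Each of the three MCEs exists and is unique with probability tending to one, and*
$$\hat\theta-\theta=\big(S^{-1}+o_P(1)\big)J(\phi).$$
*Moreover, $T\,\mathsf EJ^*(\phi)\to0$, $T\,\mathsf EJ^G(\phi)\to0$ and $T\,\mathsf EJ^\circ(\phi)\to-\beta(\theta)$.*

*Proof.* Let $g$ be as in Lemma 1. Then
$$\mathsf EJ(g)=\sum_t\hat g(t)\gamma(t)\omega(t_1)\omega(t_2),$$
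where $\omega(t)=\kappa(t)(n-|t|)/T$ for $|t|\le T$, and $\omega(t)=0$ otherwise. In all three cases $0\le\omega\le2$ and $T|\omega(t)-1|\le1+|t|$. For fixed $t$, the limit of $T(\omega(t)-1)$ is $1$, $0$ and $1-|t|$ for $J^*$, $J^G$ and $J^\circ$, respectively.

By Lemma 1 and dominated convergence, $T(\mathsf EJ(g)-\langle fg\rangle)$ converges and its limit can be computed term by term. As $\langle f\phi\rangle=0$, the three limits follow.

By (4) and Lemma 3(a)–(b), $J(g)-\mathsf EJ(g)=O_P(v_1v_2/T^2)=o_P(1)$. Hence $J(g)\to\langle fg\rangle$ in probability. Up to a term free of $\vartheta$,
$$\hat U(\vartheta)=J(w)\log\langle wf_\vartheta\rangle-\vartheta^\top J(wL).$$
The function $\log\langle wf_\vartheta\rangle$ has gradient $m(\vartheta)$ and Hessian $S(\vartheta)/\langle wf_\vartheta\rangle$. So the contrast is strictly convex when $J(w)>0$, and its stationary point solves
$$m(\hat\theta)=m(\theta)+J(\phi)/J(w).$$
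The inverse function theorem completes the proof. ∎

The limit $T\,\mathsf EJ^*(\phi)\to0$ is condition A9 of Espejo et al. (2015) at the true parameter. It therefore holds on all of $\Theta$.

*Proof of Theorem 1.* By (4) and Lemma 4,
$$T^2J^*(\phi)=\bar Q^*(\phi)+\bar Q^*(\tilde\phi)+o(T).$$
Under **B**, apply Lemma 3(a) to $x^\top(\phi+\tilde\phi)$ for $x\in\mathbb R^2$. By parity $\langle f^2\phi\tilde\phi^\top\rangle=0$, which gives the limit in (i).

Suppose that $x^\top\tilde\phi\equiv0$. Then the Fourier coefficients of $x^\top\phi$ are supported on the axes, so $x^\top\phi$ is a function of $\lambda_1$ plus a function of $\lambda_2$. It vanishes on both lines $\lambda_i=\nu_i$, and hence everywhere. This forces $x=0$, so $V^*-V$ is positive definite.

In all cases $\bar Q^*(\phi)=O_P(T)$, and $v_1v_2/T\to\infty$ when $\max_id_i\ge1/4$. Parts (ii), (iii) and (iv) now follow from parts (d), (b) and (c) of Lemma 3, applied to $x^\top\tilde\phi$. ∎

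*Proof of Theorem 2.* For even $g\in H^1$, let $\mathcal Hg(\lambda)=2\sum_{t>0}\hat g(t)\sin t\lambda$. If $g=pb$ with $b\in L^2$, then $\hat g(t)=\hat b(t-1)+\hat b(t+1)-2u\hat b(t)$. The series at $\lambda=\nu$ telescopes and gives
$$\mathcal Hg(\nu)=2\sin\nu\,\langle g/p\rangle .\tag{10}$$

Consider a product weight $w=w_1\otimes w_2$. Then $m_i$ depends only on $d_i$ and is strictly increasing. With $g_i=w_i(L_i-m_i)$,
$$\tilde\phi_1=-\mathcal Hg_1\otimes\mathcal Hw_2,\qquad\tilde\phi_2=-\mathcal Hw_1\otimes\mathcal Hg_2 .\tag{11}$$
None of $w_i,g_i$ is constant, so none of their conjugate functions is identically zero. By (10), $\tilde\phi$ vanishes on the line $\lambda_i=\nu_i$ if and only if
$$\langle w_i/p_i\rangle=0\quad\text{and}\quad\langle w_iL_i/p_i\rangle=0 .\tag{12}$$
This condition does not involve $\theta$. Omit the index $i$ and put $\rho=|\lambda^2-\nu^2|^a$.

(i) We show that $\rho$ never satisfies (12). First let $u\ge0$, so that $2\nu\le\pi$. For $0<x<\nu$,
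$$\frac{\rho(\nu\pm x)}{|p(\nu\pm x)|}=\frac{(2x)^a}{4\sin(x/2)}\cdot\frac{(\nu\pm x/2)^a}{\sin(\nu\pm x/2)} .$$
The function $y^a/\sin y$ increases on $(0,\pi)$. Since $p$ is positive on $(0,\nu)$ and negative on $(\nu,\pi)$, we obtain $\langle\rho/p\rangle<0$.

Now let $u<0$, and put $F(x)=|\arccos^2x-\nu^2|^a(1-x^2)^{-1/2}$. The derivative of $\arccos^2x$ at $x=\cos\lambda$ is $-2\lambda/\sin\lambda$, so $\arccos^2$ is decreasing and convex. Also $|u-y|>|u+y|$ for $y>0$. Hence $F(u-y)>F(u+y)$ for $0<y<1+u$. Substituting $\cos\lambda=u\pm y$ gives
$$\begin{aligned}\int_0^\pi\frac\rho p\Big(\frac L2+\log(2+2u)\Big)d\lambda&=\int_0^{1+u}\frac{F(u+y)-F(u-y)}{2y}\log\frac{1+u}y\,dy\\&\quad+\int_{1+u}^{1-u}\frac{F(u+y)}{2y}\log\frac{1+u}y\,dy .\end{aligned}$$
Both integrals on the right are negative, so (12) fails again. Thus **B** fails whenever some $d_i\ge1/4$.

If exactly one $d_i$ is at least $1/4$, then $\mu_1\otimes\mu_2$ has a positive density on the line $\lambda_i=\nu_i$. So the covariance in Theorem 1(iii) is not zero.

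If both are at least $1/4$, the limit is zero exactly when $\tilde\phi(\nu_1,\nu_2)=0$. For $u_1,u_2\ge0$ we have $\langle w_i/p_i\rangle\ne0$. By (10) and (11), vanishing then requires $m_i(d_i)=\langle w_iL_i/p_i\rangle/\langle w_i/p_i\rangle$ for both $i$. These equations have at most one solution.

(ii) Let $b$ range over the positive even trigonometric polynomials. The vectors
$$\big(\langle b\rho/p\rangle,\ \langle b\rho L/p\rangle\big)$$
form a convex cone in $\mathbb R^2$. It is open, because $\rho/p$ and $\rho L/p$ are linearly independent even functions.

If the cone omitted the origin, separation would give $(x,y)\neq0$ such that $(x+yL)\rho/p\ge0$ almost everywhere. But $x+yL$ has a constant non-zero sign in a punctured neighbourhood of $\nu$, whereas $p$ changes sign at $\nu$. So some $b\rho$ satisfies (12). Choose such a polynomial $b_i$ in each coordinate and take $w_0=b_1\otimes b_2$. ∎

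*Proof of Theorem 3.* The two limits follow from (4), Lemma 3(a) and Lemma 4.

By Lemma 1, the first component $\beta_1$ extends to a real analytic function on $(-\infty,1/2)^2$. It is therefore enough to find one point of this larger set at which $\beta_1\neq0$. We take $\theta=(-j,0)$, where $j$ is a large integer.

Let $W(\lambda_1)$ be the mean of $w$ over $\lambda_2$, and put
$$\ell=L_1-\min L_1,\qquad F_j=\frac{e^{-j\ell}}{\langle e^{-j\ell}\rangle},\qquad\varepsilon_j=\frac{\langle F_jW\ell\rangle}{\langle F_jW\rangle},\qquad G=W\ell .$$
Let $\mathcal D:H^1\to L^2$ multiply the $t$th Fourier coefficient by $|t|$. At $d_2=0$ only lags with $t_2=0$ contribute to $\beta_1$. So Parseval's identity gives
$$\frac{\beta_1(-j,0)}{\langle p_1^{2j}\rangle}=\langle F_j\,\mathcal DG\rangle-\varepsilon_j\langle F_j\,\mathcal DW\rangle .\tag{13}$$

The zero set $A$ of $\ell$ is contained in $\{0,\pi\}$. Its points are non-degenerate minima of $\ell$, and $W>0$ there. Laplace's method gives $\varepsilon_j=O(1/j)$ and $\|F_j\|_2=O(j^{1/4})$. Hence the last term of (13) tends to zero.

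For the first term we use the formula
$$\mathcal DG(\lambda)=\frac1{8\pi}\int_{-\pi}^\pi\frac{2G(\lambda)-G(\lambda+x)-G(\lambda-x)}{\sin^2(x/2)}\,dx .$$
It holds as an $L^2$ limit of truncated integrals, as one checks on Fourier coefficients.

The derivative $G'$ is Lipschitz near $A$: if $\pi\in A$, any jump of $W'$ at $\pi$ is cancelled by the zero of $\ell$. So near $A$ the integral converges absolutely and is continuous in $\lambda$. On $A$ it is strictly negative, because $G$ vanishes there and is positive almost everywhere.

The functions $F_j$ are non-negative, have mean one, and tend to zero uniformly outside any neighbourhood of $A$. Thus $\limsup_j\langle F_j\,\mathcal DG\rangle<0$. By (13), $\beta_1(-j,0)<0$ for large $j$. ∎

*Proof of Theorem 4.* Put $\psi=(S^{-1}\phi)_k$. Then $\langle f\psi L_k\rangle=1$ and $V_{kk}=2\|f\psi\|_2^2$. The Cauchy–Schwarz inequality gives $V_{kk}\ge\tau_k^2$.

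To approach this value, note that $F=f\prod_i|\lambda_i^2-\nu_i^2|^{a_i}$ is continuous and positive almost everywhere. Choose polynomials $q_j$ in $\lambda_1^2,\lambda_2^2$ with $F<q_j<F+1/j$, and take $w_0=1/q_j$. Then $0\le fw\le1$ and $fw\to1$ almost everywhere. As $\langle L_i\rangle=\langle L_1L_2\rangle=0$, dominated convergence gives $V_{kk}\to\tau_k^2$.

Now let $w$ satisfy **B**; such weights exist by Theorem 2. Put $\chi=f(\psi+\tilde\psi)\in L^2$. By parity,
$$V^*_{kk}=2\|\chi\|_2^2,\qquad\langle\chi L_k\rangle=1 .\tag{14}$$

Let $h_i$ be the boundary function of $(1-2u_iz+z^2)^{-d_i}$, $|z|<1$. It lies in the Hardy space of exponent two, and
$$f_i=|h_i|^2,\qquad\zeta_i=\bar h_i/h_i .$$
Thus $\zeta_i$ is the phase function of prediction theory (Helson and Szegő 1960). We have
$$\chi\zeta_1\bar\zeta_2=(\psi+\tilde\psi)\,\bar h_1^{\,2}h_2^2 .$$
The first factor on the right has an absolutely convergent Fourier series with no terms in $\{t_1t_2<0\}$. The second is integrable and has spectrum in $\{t_1\le0\le t_2\}$. Consequently,
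$$\widehat{\chi\zeta_1\bar\zeta_2}(t)=0\qquad\text{for }t_1>0>t_2 .\tag{15}$$

The projection of $L_k\zeta_1\bar\zeta_2$ on these frequencies has squared norm $\Delta_k\langle L_k^2\rangle$. Since $|\zeta_i|=1$, relations (14) and (15) and Parseval's identity give
$$1\le\|\chi\|_2^2\,\langle L_k^2\rangle\,(1-\Delta_k).$$
This proves $\Delta_k<1$ and the first bound.

To see that $\Delta_k>0$, suppose that $g\in L^2$ is real and $g\zeta_i$ has no positive frequencies. The function $h_i^{-2}$ is bounded and analytic in the disc. So $g/f_i=g\zeta_i\bar h_i^{-2}$ has no positive frequencies either, and being real it is constant. This is false for $g=1$ and for $g=L_i$.

For the second bound put $s=\operatorname{sgn}(p_1p_2)$ and $\varepsilon=2\pi(1-d_1-d_2)$. Since $e^{\mathrm i\alpha_i}=e^{\mathrm i\lambda_i}\operatorname{sgn}p_i$ and $|\alpha_i|\le\pi$,
$$\big|\zeta_1\bar\zeta_2-se^{\mathrm i(\lambda_1-\lambda_2)}\big|\le\varepsilon .$$
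By (15), the projection of $s\chi$ on $\{t_1\ge0\ge t_2\}$ has norm at most $\varepsilon\|\chi\|_2$. As $s\chi$ is real, its projection on $\{t_1t_2\le0\}$ has norm at most $\sqrt2\,\varepsilon\|\chi\|_2$.

The function $sL_k$ is even in each variable, so its projection on $\{t_1t_2>0\}$ has norm at most $\|L_k\|_2/\sqrt2$. Splitting the inner product over these two sets of frequencies gives
$$1=\langle s\chi\cdot sL_k\rangle\le\frac{1+2\varepsilon}{\sqrt2}\,\|\chi\|_2\|L_k\|_2 .$$
By (14), $V^*_{kk}\ge2\tau_k^2/(1+2\varepsilon)^2$. ∎

## 5 Examples

The simulation study of Espejo et al. (2015) uses $u=(0.4,0.3)$, $\theta=(0.2,0.3)$, $a_1=a_2=2$ and $w_0\equiv1$. For these values, Theorems 1(iii) and 2(i) show that $T^{0.9}(\hat\theta^*-\theta)$ has a non-zero Gaussian limit, while $T|\hat\theta^*-\theta|\to\infty$ in probability. A normal-looking distribution at one sample size is therefore no evidence for the rate $T$. Their study also truncates the moving average and the periodogram. Our statements concern the model and the estimator as defined.

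When $u_1=u_2=0$, an explicit weight for Theorem 2(ii) is $w=\cos^2\lambda_1\cos^2\lambda_2$. It is admissible with $a_1=a_2=2$. The reflection $\lambda_i\mapsto\pi-\lambda_i$ preserves $w_i$ and $L_i$ and reverses the sign of $p_i$, so (12) holds. With this weight, $\hat\theta^*$ is asymptotically normal at rate $T$ on all of $\Theta$.

## 6 Directions for future research

We do not claim that the bound for $V^*_{kk}$ in Theorem 4 is attained. Its exact infimum over weights is open. The proof suggests studying the Hankel operators with symbols $\zeta_1$ and $\zeta_2$.

Lemma 2 treats each coordinate separately, so it also applies to rectangles whose sides grow at different rates. The bias then needs a finer analysis than Lemma 4 provides. Extensions to non-Gaussian innovations and to higher dimensions are also of interest.

## References

Anh VV, Leonenko NN, Sakhno LM (2004) On a class of minimum contrast estimators for fractional stochastic processes and fields. J Stat Plan Infer 123:161–185

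Avram F (1988) On bilinear forms in Gaussian random variables and Toeplitz matrices. Probab Theory Relat Fields 79:37–45

Ayache A, Fradon M, Nanayakkara R, Olenko A (2020) Asymptotic normality of simultaneous estimators of cyclic long-memory processes. arXiv:2011.06229

Boissy Y, Bhattacharyya BB, Li X, Richardson GD (2005) Parameter estimates for fractional autoregressive spatial processes. Ann Statist 33:2553–2567

Chung CF (1996) A generalized fractionally integrated autoregressive moving-average process. J Time Ser Anal 17:111–140

Dahlhaus R, Künsch H (1987) Edge effects and efficient parameter estimation for stationary random fields. Biometrika 74:877–882

Espejo RM, Leonenko N, Ruiz-Medina MD (2014) Gegenbauer random fields. Random Oper Stoch Equ 22:1–16

Espejo RM, Leonenko NN, Olenko A, Ruiz-Medina MD (2015) On a class of minimum contrast estimators for Gegenbauer random fields. arXiv:1501.04712

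Fox R, Taqqu MS (1987) Central limit theorems for quadratic forms in random variables having long-range dependence. Probab Theory Relat Fields 74:213–240

Giraitis L, Surgailis D (1990) A central limit theorem for quadratic forms in strongly dependent linear variables and its application to asymptotical normality of Whittle's estimate. Probab Theory Relat Fields 86:87–104

Guyon X (1982) Parameter estimation for a stationary process on a d-dimensional lattice. Biometrika 69:95–105

Helson H, Szegő G (1960) A problem in prediction theory. Ann Mat Pura Appl 51:107–138

Heyde CC, Gay R (1993) Smoothed periodogram asymptotics and estimation for processes and fields with possible long-range dependence. Stochastic Process Appl 45:169–182

Lavancier F, Philippe A (2008) Some convergence results on quadratic forms for random fields and application to empirical covariances. arXiv:0812.4166

Leonenko N, Maini L, Nourdin I, Pistolato F (2024) Limit theorems for p-domain functionals of stationary Gaussian fields. arXiv:2402.16701

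Ould Haye M, Viano MC (2003) Limit theorems under seasonal long-memory. In: Doukhan P, Oppenheim G, Taqqu MS (eds) Theory and applications of long-range dependence. Birkhäuser, Boston

Réveillac A, Stauch M, Tudor CA (2012) Hermite variations of the fractional Brownian sheet. Stoch Dyn 12(3)

Rosenblatt M (1961) Independence and dependence. Proc Fourth Berkeley Symp Math Statist Probab 2:431–443
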